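# The Settling-Time Bounds of Fixed-Time Scaled Consensus Are NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how tight the settling-time estimates for fixed-time scaled consensus can be made. The protocol is that of Sun and Li, in which each single-integrator agent applies an attracting law to its local consensus error. The scales are assumed to be smooth bijections of the real line. For every fixed three-term or double-power law with rational exponents, we prove that there is $\eta>0$ such that the least upper bound of the settling time is NP-hard to approximate within the factor $1+\eta$. This holds on unweighted undirected graphs of diameter at most four. We also treat the greatest lower bound, taken over initial states whose Laplacian potential is at least one. It is determined asymptotically on large graphs of bounded degree, and it too is NP-hard to approximate within some constant factor. Hence, unless $\mathsf P=\mathsf{NP}$, no polynomial-time estimate of either bound is arbitrarily accurate on all graphs. The constants depend on the law and are not computed.

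**Index Terms**—Scales, fixed-time convergence, settling time, computational complexity, multiagent systems.

## I. Introduction

A system is fixed-time stable when its settling time is bounded uniformly over the initial states [1]. Continuous finite-time consensus protocols were given in [2], and fixed-time versions followed in [3], [4] and many other works. Scaled consensus, in which the states agree after a rescaling, was introduced in [5]. Sun and Li [6] combined the two topics. They allowed time-varying nonlinear scales and used a generic attracting law (GAL), made of a linear term and two power terms. A distinctive feature of [6] is that the settling time is estimated from both sides, by formulas in the number $N$ of agents and the algebraic connectivity $\lambda_2$.

A conservative estimate leads to unnecessarily large gains, so much effort has gone into tightening such formulas. For the scalar law of [1], the least upper bound $T_\phi$ of the settling time was found in closed form in [7]. This gives the network estimate $NT_\phi/\lambda_2$ [8, Theorem 5]. It is observed in [8, Remark 2] that the least upper bound would be the desirable design quantity, but that using it requires complete knowledge of the system.

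We show that complete knowledge is not enough. The contributions, which hold for every fixed admissible law in the sense of Section II, are as follows.

i. The least upper bound of the settling time is NP-hard to approximate within some constant factor, even on unweighted undirected graphs of diameter at most four (Theorem 1).

ii. The same is true of the least gain that meets a given deadline. Unless $\mathsf{NP}=\mathsf{coNP}$, nearly tight upper bounds do not even have short, efficiently checkable certificates in general (Corollary 1).

iii. The greatest lower bound, over initial states of Laplacian potential at least one, is found asymptotically on graphs of bounded degree. It is also NP-hard to approximate within some constant factor (Lemma 11 and Theorem 2).

Hardness results are known for many control problems [9], and for the maximum duration of discrete activation processes on graphs [10]. To our knowledge, none was known for the settling time of a continuous fixed-time consensus protocol. The difficulty in i is that the dynamics preserve order and are nonexpansive. Moreover, all agents use one prescribed law, and the reduction must control every real initial state. Part iii is closer to known techniques. It adapts the monotone Rayleigh quotient used for fast diffusion [11] and the reduction from maximum cut used for matrix norms [12].

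Section II formulates the problem. Section III develops properties of the attracting law, and Section IV proves the main results. Discussions and an example are given in Sections V and VI, and Section VII concludes.

## II. Problem Formulation

Let $G$ be a graph on $N\ge2$ agents with weights $a_{ij}\ge0$. Its Laplacian is given by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. We call $G$ *simple* if it is undirected and unweighted. Write $\lfloor s\rceil^\gamma=|s|^\gamma\operatorname{sgn}s$ and $\operatorname{osc}y=\max_iy_i-\min_iy_i$. The upper right Dini derivative is denoted by $D^+$.

**Definition 1.** An odd continuous function $\phi$, positive and $C^2$ on $(0,\infty)$, is an *admissible law* if there are rationals $0<\gamma_1<1<\gamma_2$ and reals $\kappa_1,\kappa_2>0$ such that

- (A1) $\gamma_1\le s\phi'(s)/\phi(s)\le\gamma_2$ for $s>0$;
- (A2) $\phi(s)\sim\kappa_1s^{\gamma_1}$ as $s\downarrow0$, and $\phi(s)\sim\kappa_2s^{\gamma_2}$ as $s\to\infty$;
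- (A3) $\phi''(s)>0$ for all large $s$.

The GAL of [6],
$$\phi(s)=\rho s+\kappa_1\lfloor s\rceil^{\gamma_1}+\kappa_2\lfloor s\rceil^{\gamma_2},\qquad\rho\ge0,$$
is admissible, including the double-power case $\rho=0$. So is the law $(c_1|s|^{p_1}+c_2|s|^{p_2})^k\operatorname{sgn}s$ of [1], [7], with positive parameters and rational $kp_1<1<kp_2$. From now on $\phi$ is a fixed admissible law, and all constants may depend on it.

The agents obey $\dot x_i=u_i$. Each scale $g_i(x_i,t)$ is $C^1$, satisfies $\partial g_i/\partial x_i\ne0$, and maps $\mathbb R$ onto $\mathbb R$ for each $t$, as in the examples of [6]. With $y_i=g_i(x_i,t)$ and $e=Ly$, the protocol of [6] is
$$u_i=-\Big(\frac{\partial g_i}{\partial x_i}\Big)^{-1}\Big(\phi(e_i)+\frac{\partial g_i}{\partial t}\Big).$$
For every choice of such scales, the closed loop is
$$\dot y=-\phi(Ly),\qquad y(0)\in\mathbb R^N,\tag{1}$$
where $\phi$ acts entrywise.

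Let $T_G(y)$ be the time at which the trajectory from $y$ reaches consensus. For undirected $G$, let $V(y)=\frac12y^TLy$ be the Laplacian potential. Define
$$T^+(G)=\sup_yT_G(y),\qquad T^-(G)=\inf_{V(y)\ge1}T_G(y).$$
These are the best possible constant upper and lower estimates. The condition $V\ge1$ corresponds to the outer phase of the two-phase analysis in [6].

A quantity $T(G)$ is *NP-hard to approximate within $1+\eta$* if, given $G$ and a rational $t>0$, it is NP-hard to distinguish $T(G)\le t$ from $T(G)>(1+\eta)t$.

We use one result from complexity theory. Let $\alpha(\Gamma)$ be the independence number of a graph $\Gamma$, and $\operatorname{mc}(\Gamma)$ the size of its maximum cut.

**Lemma 1** ([13]–[15]). *There is $c_0>0$ such that, given a 3-regular graph $\Gamma$ on $n$ vertices and a number $k$, it is NP-hard to distinguish $\alpha(\Gamma)\ge k$ (yes-instances) from $\alpha(\Gamma)\le k-c_0n$ (no-instances). The same holds with $\operatorname{mc}$ in place of $\alpha$.*

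Throughout, $\Gamma=(\mathcal V,\mathcal E)$ is 3-regular, with $n$ vertices and $m=3n/2$ edges. Constants never depend on $\Gamma$.

## III. Properties of the Attracting Law

### A. Comparison estimates

By (A1) and (A2), for $s\ge0$ and $0<\theta\le1$,
$$\theta^{\gamma_2}\phi(s)\le\phi(\theta s)\le\theta^{\gamma_1}\phi(s),\qquad\phi(s)\ge\kappa_1s^{\gamma_1}.\tag{2}$$
Also $\phi'\to\infty$ at $0$ and at $\infty$, so $\mu=\inf_{s>0}\phi'(s)>0$.

Put $\tau(s)=\int_0^sdr/\phi(r)$ and $T_\phi=\tau(\infty)<\infty$. Let $S(t)=\tau^{-1}(T_\phi-t)$ for $0<t<T_\phi$, and $S(t)=0$ afterwards. This is the solution of $\dot S=-\phi(S)$ that starts from $+\infty$. Its speed $P=\phi(S)$ is nonincreasing.

Let $c=1/(\gamma_2-1)$. As $t\downarrow0$, the functions $S$ and $P$ are asymptotic to positive multiples of $t^{-c}$ and $t^{-c-1}$. By (2), $t=\int_{S(t)}^\infty dr/\phi(r)\ge cS(t)/P(t)$ for $t<T_\phi$. Hence $t^cS(t)$ is nonincreasing, and
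$$P(t)\le\theta^{c\gamma_1}P(\theta t),\qquad0<\theta\le1.\tag{3}$$

Since $\phi$ is increasing, the usual comparison principle holds for $\dot e=k(v(t)-\phi(e))$. In particular, suppose a continuous function $s\ge0$ satisfies $D^+s\le-k\phi(s)$ whenever $s>0$. Then $s(t)\le S(kt)$, and $s$ vanishes from time $\tau(s(0))/k$ on.

**Lemma 2.** *Let $k>0$ and $0<\theta\le\frac12$. Let $v$ be bounded and continuous, with $|v(t)|\le\theta P(2kt)$. Every solution of $\dot e=k(v-\phi(e))$ satisfies*
$$|e(t)|\le S((1-\theta)kt).$$
*For all small $\sigma>0$, the solutions with $e(0)\ge S(\sigma)$ satisfy*
$$e(t)\ge S((1+\theta)kt+\sigma).$$
*As $e(0)\uparrow\infty$, the solutions increase to a solution on $(0,\infty)$ that is at least $S((1+\theta)kt)$.*

**Proof.** Since $|v(t)|\le\theta P((1-\theta)kt)$, the function $S((1-\theta)kt)$ is a supersolution and its negative is a subsolution.

Next, $|v(t)|\le\theta P((1+\theta)kt+\sigma)$. For $t\ge2\sigma/k$ this follows from the monotonicity of $P$. For smaller $t$ it holds once $\theta P(4\sigma)\ge\sup|v|$. So $S((1+\theta)kt+\sigma)$ is a subsolution. The last claim follows by passing to the limit in the integral equation. ∎

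The next two lemmas are standard; compare [16] and [2], [6].

**Lemma 3.** *Let $y,\tilde y$ solve (1) with Laplacians $L,\tilde L$. Then*
$$D^+\max_i\pm(y_i-\tilde y_i)\le\|\phi(L\tilde y)-\phi(\tilde L\tilde y)\|_\infty.$$
*In particular, (1) has unique global forward solutions. Its flow preserves order, is nonexpansive in $\|\cdot\|_\infty$, and does not increase $\operatorname{osc}y$.*

**Proof.** At an index maximizing $y_i-\tilde y_i$ we have $(Ly)_i\ge(L\tilde y)_i$. Thus $\dot y_i-\dot{\tilde y}_i\le\phi((\tilde L\tilde y)_i)-\phi((L\tilde y)_i)$. The other sign is symmetric. For the last claims, take $\tilde L=L$ and note that constant vectors are solutions. ∎

**Lemma 4.** *On a connected simple graph, $\operatorname{osc}y(t)\le N^2S(t/N^3)$ and $T_G(y)\le N^3\tau(\operatorname{osc}y)$.*

**Proof.** We have $(\operatorname{osc}y)^2/N\le2V\le N^2(\operatorname{osc}y)^2$ and $2V=y^Te\le N\|e\|_\infty\operatorname{osc}y$. Therefore $s=\sqrt{2V/N^3}$ satisfies $s\le\operatorname{osc}y\le N^2s$ and $s\le\|e\|_\infty$. From $\dot V=-e^T\phi(e)\le-s\phi(s)$ we get $\dot s\le-\phi(s)/N^3$. ∎

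### B. A slow agent with two inputs

For a small rational $\omega\in(0,1/16)$, put
$$t_*=\frac{T_\phi}{2\omega},\qquad K(t)=\frac1{P(\omega t)}\quad(0<t\le t_*),$$
and let $K(t)=0$ for $t\le0$. Then $K(t)P(2\omega t)\le1$ and $\dot K(t)=\omega(\phi'/\phi)(S(\omega t))>0$ on $(0,t_*]$. In Section IV, $K$ will measure how much a small forcing at time $t$ delays the slowest agent.

**Lemma 5.** *For $x\in[S(6\omega T_\phi),S(2\omega T_\phi)]$, let $E$ solve $\dot E=-4\omega\phi(E)$ with $E(T_\phi)=x$. If $\omega$ is small enough, then $U(x)=\int_{T_\phi}^{t_*}\dot KE\,dt$ is increasing and concave on this interval.*

**Proof.** The solution reaches the level $s\in[0,x]$ at time
$$t_x(s)=T_\phi+\frac{\tau(x)-\tau(s)}{4\omega}<t_*.$$
By Fubini's theorem, $U(x)=\int_0^x[K(t_x(s))-K(T_\phi)]\,ds$. Hence
$$4\omega\phi(x)U'(x)=\int_0^x\dot K(t_x(s))\,ds>0.$$
Differentiate again and integrate by parts, using $\partial_st_x=-1/(4\omega\phi(s))$. This gives
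$$4\omega\phi(x)^2U''(x)=\int_0^x[\phi'(s)-\phi'(x)]\,\dot K(t_x(s))\,ds.\tag{4}$$

As $\omega\to0$, we have $x\to\infty$ uniformly over the interval. So, for small $\omega$, (A3) gives $\phi'(s)\le\phi'(x)$ on $[1,x]$.

For $s\in[0,1]$ and small $\omega$, the number $\omega t_x(s)$ lies in the fixed compact set $[(T_\phi-\tau(1))/8,\,T_\phi/2]\subset(0,T_\phi)$. Thus $c_1\omega\le\dot K(t_x(s))\le c_2\omega$, with $c_1,c_2>0$ independent of $\omega$. The right side of (4) is then at most $\omega(c_2\phi(1)-c_1\phi'(x))$, which is negative for small $\omega$. ∎

Using (3) and (A3), we now fix $\omega$ so small that Lemma 5 holds and
$$P(t/2)\le\tfrac12P(8\omega t)\ \ (t>0),\qquad\phi''>0\text{ on }[S(7\omega T_\phi),\infty).\tag{5}$$

For real $z$, let $h_z$ solve $\dot h=-\phi(h)$ with $h(0)=z$, and put $h_\infty=S$. Then $|h_z|\le S$. For real $z,z',\zeta$, let $E_{z,z',\zeta}$ solve
$$\dot E=4\omega\big(v_{z,z'}-\phi(E)\big),\qquad v_{z,z'}=\tfrac12\big(\phi(h_z)+\phi(h_{z'})\big),\tag{6}$$
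with $E(0)=\zeta$. This solution is nondecreasing in $z$, $z'$ and $\zeta$.

Let $E_{z,z'}$ be its limit as $\zeta\uparrow\infty$, extended to $z,z'\in(-\infty,\infty]$ by monotone limits. By (5), Lemma 2 applies with $k=4\omega$ and $\theta=\frac12$. So $E_{z,z'}$ solves (6) for $t>0$, and
$$S(6\omega t)\le E_{z,z'}(t)\le S(2\omega t).\tag{7}$$

Define the symmetric nondecreasing function
$$R(z,z')=\int_0^{t_*}K\,\phi(E_{z,z'})\,dt.$$
Substituting (6) and integrating by parts gives
$$R(z,z')=\int_0^{T_\phi}Kv_{z,z'}\,dt+\frac1{4\omega}\Big[\int_0^{T_\phi}\dot KE_{z,z'}\,dt+U\big(E_{z,z'}(T_\phi)\big)\Big].\tag{8}$$
The boundary terms vanish, since $E_{z,z'}(t_*)=0$ and $KE_{z,z'}\le S(\omega t)/P(\omega t)\to0$ as $t\downarrow0$.

The next lemma says that raising one input is worth less when the other is already high.

**Lemma 6.** *For $z_0\le z_1$ and $z_0'\le z_1'$ in $(-\infty,\infty]$,*
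$$R(z_0,z_1')+R(z_1,z_0')\ge R(z_0,z_0')+R(z_1,z_1').$$
*The inequality is strict if $z_0=z_0'<z_1=z_1'=\infty$.*

**Proof.** First let all data be finite, and write $E_{ij}=E_{z_i,z_j',\zeta}$. Then $E_{00}\le E_{01},E_{10}\le E_{11}$. For large $\zeta$, Lemma 2 shows that all four are at least $S(7\omega T_\phi)$ on $[0,T_\phi]$.

Put $\Delta=E_{01}+E_{10}-E_{00}-E_{11}$. The forcing terms cancel, so
$$\dot\Delta=4\omega\big[\psi-\phi(E_{11}+\Delta)+\phi(E_{11})\big],\tag{9}$$
where
$$\psi=\phi(E_{01}+E_{10}-E_{00})+\phi(E_{00})-\phi(E_{01})-\phi(E_{10}).$$
The convexity in (5) gives $\psi\ge0$ on $[0,T_\phi]$. There $\dot\Delta>0$ whenever $\Delta<0$. As $\Delta(0)=0$, we get $\Delta\ge0$.

Now pass to the limit, and let $E_{ij}=E_{z_i,z_j'}$. Both (9) and $\Delta\ge0$ persist on $(0,T_\phi]$. At $t=T_\phi$, the number $x=E_{00}+E_{11}-E_{01}$ lies in $[E_{00},E_{10}]$. By (7) and Lemma 5,
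$$U(E_{01})+U(E_{10})\ge U(E_{01})+U(x)\ge U(E_{00})+U(E_{11}).$$
The first claim now follows from (8).

In the strict case, $h_{z_0}<S$ on $(0,T_\phi)$. The nonnegative function $E_{01}-E_{00}$ would have a positive derivative at any zero in this interval, so it has no such zero. The same holds for $E_{10}-E_{00}$. Thus $\psi>0$, and the same argument applied to (9) gives $\Delta>0$ on $(0,T_\phi)$. Since $\dot K>0$, (8) gives strictness. ∎

We now reward low inputs through
$$B(z)=\int_0^{T_\phi}KS^{\gamma_1-1}(S-h_z)\,dt.$$
This function is bounded, because $KS^{\gamma_1}\le1/\kappa_1$. It is positive for finite $z$, and $B(\infty)=0$. For $\chi>0$ and $z\in(-\infty,\infty]^{\mathcal V}$, put
$$\Psi(z)=\frac1m\sum_{ab\in\mathcal E}R(z_a,z_b)+\frac\chi n\sum_{a\in\mathcal V}B(z_a).$$

**Lemma 7.** *There are constants $\chi,w>0$ such that, for every $\Gamma$,*
$$\sup_z\Psi(z)=R(\infty,\infty)+w\,\frac{\alpha(\Gamma)}n.$$
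*Moreover, for each $\nu>0$ there is a real $z^\circ$, independent of $\Gamma$, with the following property. The vector equal to $z^\circ$ on a maximum independent set, and to $\infty$ elsewhere, attains the supremum within $\nu$.*

**Proof.** Define
$$A(z)=R(\infty,\infty)-R(z,\infty),$$
$$\iota(z,z')=R(z,\infty)+R(\infty,z')-R(z,z')-R(\infty,\infty).$$
Then $A\ge0$ and $\iota(z,\infty)=0$. By Lemma 6, $\iota$ is nonnegative and nonincreasing in each argument. Since $\Gamma$ is 3-regular,
$$\Psi(z)=R(\infty,\infty)+\frac1n\sum_a\big[\chi B(z_a)-2A(z_a)\big]-\frac2{3n}\sum_{ab}\iota(z_a,z_b).\tag{10}$$

We claim that $A(z)/B(z)\to\infty$ as $z\to\infty$. Write $z=S(\sigma)$, so that $h_z(t)=S(t+\sigma)$. Then
$$B(z)\le\sigma\int_0^{T_\phi}KS^{\gamma_1-1}P\,dt.$$
This integral is finite, because $K$ is bounded and $\int S^{\gamma_1-1}P\,dt=\int s^{\gamma_1-1}ds$ converges at $s=0$, while $KP\le1$ and $S^{\gamma_1-1}\to0$ as $t\downarrow0$.

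On the other hand, (8) gives $2A(z)\ge\int_0^{T_\phi}K(t)[P(t)-P(t+\sigma)]\,dt$. By Fatou's lemma,
$$\liminf_{\sigma\downarrow0}\frac{2A(z)}\sigma\ge\int_0^{T_\phi}KP\,\phi'(S)\,dt=\infty.$$
Indeed, $KP\to\omega^{c+1}>0$ as $t\downarrow0$, and $\phi'(S)=-\frac d{dt}\ln P$ is not integrable at $0$. This proves the claim.

Let $w(\chi)=\sup_z[\chi B(z)-2A(z)]$. This function is Lipschitz on $[0,\infty)$, vanishes at $0$, and tends to infinity. Choose $\chi_1$ with $w(\chi_1)>0$. By the claim, there is a real $z_0$ such that $\chi_1B(z)\le2A(z)$ for all $z>z_0$. By Lemma 6, $\iota_0=\iota(z_0,z_0)>0$. By continuity, we can choose $\chi\in(0,\chi_1]$ with
$$0<w:=w(\chi)\le\tfrac23\iota_0.$$

Given $z$, let $Y=\{a:z_a\le z_0\}$, and let $m_Y$ be the number of edges inside $Y$. By (10),
$$\Psi(z)-R(\infty,\infty)\le\frac wn\big(|Y|-m_Y\big)\le\frac wn\,\alpha(\Gamma).$$
The last step holds because deleting one end of each edge inside $Y$ leaves an independent set. Conversely, take a real $z^\circ$ with $\chi B(z^\circ)-2A(z^\circ)\ge w-\nu$, and substitute the stated vector into (10). ∎

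## IV. Hardness of the Settling-Time Bounds

### A. The upper bound on directed graphs

Fix $\chi$ and $w$ as in Lemma 7. Let $\beta\in(0,\frac12]$ and $\epsilon\in(0,1)$ be rational. For fixed $\beta$, choose rationals $\delta=\delta(\epsilon)>0$ such that
$$\frac{\kappa_1\delta^{\gamma_1}}\epsilon\to\frac\chi{\beta\gamma_1}\qquad(\epsilon\to0).\tag{11}$$
We always take $\epsilon$ so small that $(4\delta)^{\gamma_1}\le\frac12$.

The network $\mathcal D$ has a hub $o$, a bias agent $*$, and a probe $p$. It also has one agent for each vertex $a$ and each edge $ab$ of $\Gamma$. Its weights are specified by the errors $e=Ly$:
$$\begin{aligned}
e_*&=y_*-y_o,\qquad e_a=y_a-y_o,\\
e_o&=\delta(y_o-y_*)+\frac{\delta\beta}n\sum_a(y_o-y_a),\\
e_{ab}&=2\omega(y_{ab}-y_a)+2\omega(y_{ab}-y_b),\\
e_p&=\omega(1-\epsilon)(y_p-y_o)+\frac{\omega\epsilon}m\sum_{ab}(y_p-y_{ab}).
\end{aligned}$$

The idea is that the probe descends from far above and settles last. A vertex agent that starts high delays the probe through the edge agents. One that starts low delays it by dragging the hub down. Lemma 7 describes the best compromise between the two.

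**Lemma 8.** *For every $\nu>0$ there are $\beta$ and a constant $C_1$ such that, for all sufficiently small $\epsilon$ and every $\Gamma$,*
$$\Big|T^+(\mathcal D)-\frac{T_\phi}\omega-\epsilon\Big(C_1+w\frac{\alpha(\Gamma)}n\Big)\Big|\le\nu\epsilon.$$

**Proof.** In Steps 1–3, $\beta$ is fixed. The symbol $o(1)$ refers to $\epsilon\to0$, uniformly in $\Gamma$.

*Step 1: Bounds for all initial states.* The errors obey
$$\begin{aligned}
\dot e_i&=\phi(e_o)-\phi(e_i),\qquad i\in\mathcal V\cup\{*\},\\
\dot e_{ab}&=4\omega\big[\tfrac12\phi(e_a)+\tfrac12\phi(e_b)-\phi(e_{ab})\big],\\
\dot e_p&=\omega\big[\epsilon f-\phi(e_p)\big],
\end{aligned}$$
where
$$e_o=-\delta\Big(e_*+\frac\beta n\sum_ae_a\Big),\qquad f=\frac{1-\epsilon}\epsilon\phi(e_o)+\frac1m\sum_{ab}\phi(e_{ab}).$$
The vector $\xi(t)=(e_*,(e_a),(e_{ab}))$ evolves autonomously. Its initial value $\xi=(z_*,(z_a),(\zeta_{ab}))$ and the number $e_p(0)$ can be prescribed freely. Write $f=f_\xi$.

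Let $X=\max_{i\in\mathcal V\cup\{*\}}|e_i|$. By (2), $|\phi(e_o)|\le(2\delta)^{\gamma_1}\phi(X)$. So $D^+X\le-\phi(X)/2$ and $X(t)\le S(t/2)$. By (5) and Lemma 2, $|e_{ab}(t)|\le S(2\omega t)$. Comparison with constants also gives $|e_{ab}(t)|\le\|\xi\|_\infty$. Together with (11), these bounds yield
$$\|\xi(t)\|_\infty\le\min\{\|\xi\|_\infty,S(2\omega t)\},\qquad|f_\xi(t)|\le C_0P(2\omega t),\tag{12}$$
where $C_0$ is independent of $\xi$ and of small $\epsilon$.

*Step 2: The delay of the probe.* By (12), all agents other than the probe agree from time $t_*$ on. The settling time is therefore at most $t_*+\tau(|e_p(t_*)|)/\omega$, with equality if $e_p(t_*)\ne0$. By odd symmetry, it suffices to consider $e_p(t_*)\ge0$.

For fixed $\xi$, the supremum is then approached as $e_p(0)\uparrow\infty$. Let $\hat e$ be the limiting solution. Lemma 2, with $k=\omega$ and $\theta=C_0\epsilon$, gives
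$$S((1+\theta)\omega t)\le\hat e(t)\le S((1-\theta)\omega t).$$
In particular, $\hat e>0$ on $(0,t_*]$. Integrating $\frac d{dt}\tau(\hat e)=\omega(\epsilon f_\xi/\phi(\hat e)-1)$ gives
$$t_*+\frac{\tau(\hat e(t_*))}\omega=\frac{T_\phi}\omega+\epsilon\int_0^{t_*}\frac{f_\xi}{\phi(\hat e)}\,dt.$$
Replacing $1/\phi(\hat e)$ by $K$ changes the integral by at most
$$C_0\int_0^{t_*}\Big[\frac{P(2\omega t)}{P((1+\theta)\omega t)}-\frac{P(2\omega t)}{P((1-\theta)\omega t)}\Big]dt.$$
This integrand lies in $[0,1]$ and tends to zero pointwise. Therefore
$$T^+(\mathcal D)=\frac{T_\phi}\omega+\epsilon\Big(\sup_\xi I(\xi)+o(1)\Big),\qquad I(\xi)=\int_0^{t_*}Kf_\xi\,dt.\tag{13}$$

*Step 3: The limit $\epsilon\to0$.* With $\bar h=\frac1n\sum_ah_{z_a}$, define
$$J(\xi)=\int_0^{t_*}K\Big[\frac1m\sum_{ab}\phi(E_{z_a,z_b,\zeta_{ab}})+\frac\chi{\beta\gamma_1}\big\lfloor-h_{z_*}-\beta\bar h\big\rceil^{\gamma_1}\Big]dt.$$

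Suppose first that $\|\xi\|_\infty\le Z$, with $Z$ fixed. Two solutions of $\dot e=k(v-\phi(e))$ with the same initial value, and with forcings $v$ and $\tilde v$, differ by at most $k\int|v-\tilde v|$. Thus $|e_i-h_{z_i}|\le t_*\phi(2\delta Z)$ on $[0,t_*]$ for $i\in\mathcal V\cup\{*\}$. The uniform continuity of $\phi$ on $[-Z,Z]$ then gives $e_{ab}-E_{z_a,z_b,\zeta_{ab}}=o(1)$ on this interval.

By (A2) and (11), $\phi(\delta s)/\epsilon\to\chi\lfloor s\rceil^{\gamma_1}/(\beta\gamma_1)$ uniformly for bounded $s$. Hence
$$\sup_{\|\xi\|_\infty\le Z}|I(\xi)-J(\xi)|=o(1).\tag{14}$$

Now let $\xi$ be arbitrary, and fix a small $t_0>0$. Since $f_\xi$ vanishes after $t_*$, we have $I(\xi(t_0))=\int_0^{t_*}K(t-t_0)f_\xi(t)\,dt$. So
$$|I(\xi)-I(\xi(t_0))|\le C_0\int_0^{t_*}[K(t)-K(t-t_0)]P(2\omega t)\,dt.$$
The right side does not depend on $\xi$, $\epsilon$ or $\Gamma$. It tends to zero with $t_0$, by dominated convergence. By (12), the estimate (14) applies to $\xi(t_0)$ with $Z=S(2\omega t_0)$. It follows that, for every fixed $Z$,
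$$\sup_{\|\xi\|_\infty\le Z}J(\xi)-o(1)\le\sup_\xi I(\xi)\le\sup_\xi J(\xi)+o(1).\tag{15}$$

*Step 4: Maximizing $J$.* By monotonicity, $J(\xi)\le\hat J(z)$, where $z=(z_a)$ and
$$\hat J(z)=\frac1m\sum_{ab}R(z_a,z_b)+\frac\chi{\beta\gamma_1}\int_0^{T_\phi}K(S-\beta\bar h)^{\gamma_1}dt.$$
As $|\bar h|\le S$ and $\beta\le\frac12$, Taylor's formula gives
$$(S-\beta\bar h)^{\gamma_1}=(1-\beta\gamma_1)S^{\gamma_1}+\beta\gamma_1S^{\gamma_1-1}(S-\bar h)+O(\beta^2S^{\gamma_1}).$$
Hence, for all $z\in(-\infty,\infty]^{\mathcal V}$,
$$|\hat J(z)-C_\beta-\Psi(z)|\le C_2\beta.$$
Here $C_\beta$ is independent of $z$, and $C_2$ is independent of both $z$ and $\beta$. Put $C_1=C_\beta+R(\infty,\infty)$. Lemma 7 gives
$$\sup_\xi J(\xi)\le C_1+w\alpha(\Gamma)/n+C_2\beta.$$

For the converse, take the vector $z$ of Lemma 7 with tolerance $\beta$. Form $\xi$ by replacing its infinite entries with $Z$, and by setting $\zeta_{ab}=Z$ and $z_*=-Z$. As $Z\to\infty$, dominated convergence gives $J(\xi)\to\hat J(z)$. The convergence is uniform in $\Gamma$, because only two kinds of vertices and two kinds of edges occur, and $\lfloor\cdot\rceil^{\gamma_1}$ is Hölder continuous. So a constant $Z$ achieves
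$$J(\xi)\ge C_1+w\alpha(\Gamma)/n-(C_2+2)\beta.$$

Choose $\beta$ with $(C_2+2)\beta\le\nu/2$. The lemma then follows from (13) and (15). ∎

### B. The upper bound on undirected graphs

Fix $\beta$, $\epsilon$ and $\delta$. We first make the network detail-balanced. For a small rational $\vartheta\in(0,1)$, set
$$\pi_o=1,\quad\pi_*=\delta,\quad\pi_a=\frac{\delta\beta}n,\quad\pi_{ab}=\frac\vartheta m,\quad\pi_p=\vartheta^2.$$
Let $\mathcal D_\vartheta$ be $\mathcal D$ with the missing reverse links added. Their weights are
$$a_{a,ab}=\frac{4\omega\vartheta}{3\delta\beta},\qquad a_{ab,p}=\omega\epsilon\vartheta,\qquad a_{o,p}=\omega(1-\epsilon)\vartheta^2.$$
Then $\pi_ia_{ij}=\pi_ja_{ji}$ for all agents $i,j$. The total weight added in each row is $O(\vartheta)$, uniformly in $\Gamma$.

**Lemma 9.** *$T^+(\mathcal D_\vartheta)\to T^+(\mathcal D)$ as $\vartheta\to0$, uniformly in $\Gamma$.*

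**Proof.** Define a vector $H$ by
$$H_o=0,\qquad H_*=H_a=2,\qquad H_{ab}=2+1/\omega,\qquad H_p=2+3/\omega.$$
In $\mathcal D$ we have $(LH)_i\ge2$ for $i\ne o$, and $\sum_ja_{oj}H_j\le3\delta$. For small $\vartheta$, both networks therefore satisfy these inequalities with $1$ and $4\delta$ in place of $2$ and $3\delta$.

Let $s=\max_{i\ne o}|y_i-y_o|/H_i$. If $i\neq o$ and $y_i-y_o=\pm sH_i$, then $\pm e_i\ge s(LH)_i\ge s$. Also $|e_o|\le4\delta s$, so $|\phi(e_o)|\le\phi(s)/2$. Thus $D^+s\le-\phi(s)/(2H_p)$. In both networks it follows that
$$\operatorname{osc}y(t)\le2H_pS\big(t/(2H_p)\big),\qquad T(y)\le2H_p\,\tau(\operatorname{osc}y).\tag{16}$$

Fix $t_0>0$. Take any trajectory of either network, and start the other network from its state at time $t_0$. By (16) and Lemma 3, both oscillations then stay below a constant depending on $t_0$. By Lemma 3 and the uniform continuity of $\phi$ on bounded sets, the two trajectories stay within $o(1)$ of each other for a time $2H_pT_\phi$, as $\vartheta\to0$.

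The second trajectory settles within that time. At that moment the first has oscillation $o(1)$, so by (16) it settles after a further time $o(1)$. Hence $|T^+(\mathcal D_\vartheta)-T^+(\mathcal D)|\le t_0+o(1)$. All estimates are uniform in $\Gamma$, and $t_0$ is arbitrary. ∎

Next we remove the weights. Fix $\vartheta$. There is a constant integer $Q_0$ such that, with $Q=Q_0n$, all the numbers $Q\pi_i$ and $Qa_{ij}$ are integers. Let $M=M_0Q^2$, where $M_0$ is a large constant integer.

Replace agent $i$ by a clique $\mathcal C_i$ on $n_i=MQ\pi_i\ge M$ vertices. For each adjacent pair $\{i,j\}$, number the vertices of both cliques from $0$, and put $d=Qa_{ij}\le n_j$. Join vertex $k$ of $\mathcal C_i$ to the vertices $kd,\dots,kd+d-1$ of $\mathcal C_j$, taken modulo $n_j$. Each vertex of $\mathcal C_i$ then has $Qa_{ij}$ neighbors in $\mathcal C_j$. By detail balance, each vertex of $\mathcal C_j$ has $Qa_{ji}$ neighbors in $\mathcal C_i$.

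The result is a simple graph $G$ with $N\le5MQ=O(n^3)$ vertices. Its diameter is at most four, since that of $\mathcal D_\vartheta$ is at most three.

**Lemma 10.** *For every $\nu>0$ there is $M_0$ such that $0\le QT^+(G)-T^+(\mathcal D_\vartheta)\le3\nu$ for every $\Gamma$.*

**Proof.** States that are constant on each clique evolve as in $\mathcal D_\vartheta$ with all weights multiplied by $Q$. The substitution $y(t)\mapsto y(Qt)/Q$ shows that the supremum of their settling times is $T^+(\mathcal D_\vartheta)/Q$. This gives the lower bound.

For a general trajectory, let $\Omega$ be the largest oscillation within a clique. Suppose $y_k-y_{k'}=\Omega$ with $k,k'\in\mathcal C_i$. The clique edges contribute exactly $n_i\Omega$ to $e_k-e_{k'}$. The neighbors of $k$ and $k'$ in another clique can be paired off, and each pair $l,l'$ contributes $\Omega-(y_l-y_{l'})\ge0$. Hence $D^+\Omega\le-\mu M\Omega$.

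Put $t_0=\nu/Q\ge\nu/\sqrt M$. By Lemma 4,
$$\Omega(2t_0)\le N^2S(t_0/N^3)\exp(-\mu\nu\sqrt M).$$
At time $2t_0$, the state is within $\Omega(2t_0)$ of one that is constant on each clique. By Lemma 3, its oscillation is at most $2\Omega(2t_0)$ after a further time $T^+(\mathcal D_\vartheta)/Q$.

By Lemma 4, the time then remaining is at most $N^3\tau(2\Omega(2t_0))$. Now $N\le5M^2$, $S(t)=O(t^{-c})$ and $\tau(s)=O(s^{1-\gamma_1})$. So this time is bounded by a fixed polynomial in $M$ times $\exp(-(1-\gamma_1)\mu\nu\sqrt M)$. For large $M_0$ it is at most $\nu/\sqrt M\le t_0$. ∎

**Theorem 1.** *For every admissible law there is a rational $\eta>0$ such that $T^+(G)$ is NP-hard to approximate within $1+\eta$ on connected simple graphs of diameter at most four.*

**Proof.** Apply Lemma 8 with $\nu=wc_0/12$, and fix $\beta$, $\epsilon$ and $\delta$. We may assume that $C_3=T_\phi/\omega+\epsilon C_1$ exceeds $\epsilon wc_0$. Then fix $\vartheta$, and finally $M_0$, so that the errors in Lemmas 9 and 10 are each at most $\epsilon wc_0/12$.

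All these parameters are rational constants. So $G$ is constructed from $\Gamma$ in polynomial time, and
$$\Big|QT^+(G)-C_3-\epsilon w\frac{\alpha(\Gamma)}n\Big|\le\frac{\epsilon wc_0}4.$$
In the two cases of Lemma 1, where we may assume $0\le k\le n$, this gives respectively
$$QT^+(G)\ge C_3+\epsilon w\Big(\frac kn-\frac{c_0}4\Big),\qquad QT^+(G)\le C_3+\epsilon w\Big(\frac kn-\frac{3c_0}4\Big).$$
The right sides are positive and bounded, and they differ by the constant $\epsilon wc_0/2$. Fixed rational approximations of the constants now give a rational threshold $t$ and a constant $\eta>0$. Yes-instances have $T^+(G)>(1+\eta)t$, and no-instances have $T^+(G)\le t$. ∎

**Corollary 1.** *Let $\eta$ be as in Theorem 1, and consider connected simple graphs.*

*i. Given a deadline $T_c$, the least gain $k$ for which the law $k\phi$ always achieves consensus by time $T_c$ is NP-hard to approximate within $1+\eta$.*

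*ii. Suppose a polynomial-time verifier accepts certificates only for true statements "$T^+(G)\le t'$", and that it accepts some certificate of polynomial size whenever $t'\ge(1+\eta)T^+(G)$. Then $\mathsf{NP}=\mathsf{coNP}$.*

**Proof.** The least gain is $T^+(G)/T_c$, which gives i. For ii, take $t'=(1+\eta)t$ in the reduction above. Exactly the no-instances then have certificates, so the complement of an NP-complete problem lies in $\mathsf{NP}$. ∎

### C. The lower bound on undirected graphs

Let $r=1+\gamma_1$, and let $q=1+1/\gamma_1>2$ be its conjugate exponent. For a connected simple graph, put
$$\Theta=\max_{v\ne0}\frac{v^TLv}{\|v\|_q^2}=\max_{Ly\ne0}\frac{\|Ly\|_r^2}{y^TLy}.\tag{17}$$
The two maxima agree, by the identity $\|Ly\|_r=\max_{\|v\|_q=1}v^TLy$ and the Cauchy–Schwarz inequality for $L$. The solution of $\dot V=-\kappa_1(2\Theta V)^{r/2}$ goes from $1$ to $0$ in time
$$t_\Theta=\frac2{\kappa_1(1-\gamma_1)(2\Theta)^{r/2}}.$$

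**Lemma 11.** *Every connected simple graph satisfies $T^-(G)\le t_\Theta$. For fixed $d_{\max}$, we have $T^-(G)/t_\Theta\to1$ as $N\to\infty$, uniformly over such graphs of degree at most $d_{\max}$.*

**Proof.** Let $\Phi=\sum_i\int_0^{e_i}\phi(s)\,ds$. By (2),
$$-\dot V=e^T\phi(e)\ge r\Phi\ge\kappa_1\|e\|_r^r.\tag{18}$$
The Cauchy–Schwarz inequality for $L$ gives
$$-\dot\Phi=\phi(e)^TL\phi(e)\ge\frac{\dot V^2}{2V}\ge\frac r2\,\Phi\,\frac{-\dot V}V.$$
So $\Phi/V^{r/2}$ is nonincreasing while $V>0$. This is the analogue of the monotone quotient in [11].

Take a maximizer $y^\circ$ of the second quotient in (17), scaled so that $V(y^\circ)<1$. By Peano's theorem, a solution through $y^\circ$ can be continued backward in time. At $y^\circ$ we have $r\Phi\ge\kappa_1(2\Theta V)^{r/2}$, and by monotonicity the same holds at all earlier times. By (18), $-\dot V\ge\kappa_1(2\Theta V)^{r/2}$ at those times.

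The vector field is bounded on $\{V\le1\}$, so the backward solution reaches $V=1$ within time $t_\Theta$. By forward uniqueness, $T^-(G)\le t_\Theta+T_G(y^\circ)$. Scaling $y^\circ$ to zero and using Lemma 4 proves the first claim.

For the second claim, let $V\le1$, so that $\|e\|_2^2\le4d_{\max}V$. For each $\nu>0$, (A2) gives a constant $C_\nu$ such that
$$s\phi(s)\le(1+\nu)\kappa_1|s|^r+C_\nu s^2\qquad(s^2\le4d_{\max}).$$
Hence
$$-\dot V\le\big[(1+\nu)\kappa_1(2\Theta)^{r/2}+4d_{\max}C_\nu\big]V^{r/2}.$$
A proper $\pm1$ coloring of a spanning tree shows that $\Theta\ge4(N-1)N^{-2/q}\to\infty$. So the second term in the bracket is negligible. Integrating from $V=1$ to $V=0$, and then letting $\nu\to0$, completes the proof. ∎

**Theorem 2.** *For every admissible law there are $\eta'>0$ and $d_{\max}$ such that $T^-(G)$ is NP-hard to approximate within $1+\eta'$ on connected simple graphs of degree at most $d_{\max}$.*

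**Proof.** Form the Cartesian product of $\Gamma$ with the complete bipartite graph $K_{d,d}$. In one copy of $\Gamma$, add the missing edges of a path through all $n$ vertices. The resulting graph $G$ is connected, has $N=2dn$ vertices, and has degree at most $d+5$.

Write $|v|_s=N^{-1/s}\|v\|_s$, and put
$$\hat\Theta=N^{2/q-1}\Theta=\max_{|v|_q=1}\frac{v^TLv}N.$$
Take for $v$ the product of the sign vectors of a maximum cut of $\Gamma$ and of the bipartition of $K_{d,d}$. This gives $\hat\Theta\ge2d+4\operatorname{mc}(\Gamma)/n$.

For an upper bound, note that there is $c_q>0$ with
$$x^q-1-\tfrac q2(x^2-1)\ge\tfrac q2c_q(x-1)^2\qquad(x\ge0).$$
Indeed, the left side is positive for $x\ne1$, has second derivative $q(q-2)>0$ at $1$, and grows like $x^q$.

Let $|v|_q=1$, and put $\varrho=|v-\operatorname{sgn}v|_2$, with the convention $\operatorname{sgn}0=1$. Averaging the last inequality over $x=|v_i|$ gives $|v|_2^2\le1-c_q\varrho^2$. The edges of $G$ contribute to $v^TLv/N$ as follows.

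- The copies of $K_{d,d}$ contribute at most $2d(1-c_q\varrho^2)$.
- The copies of $\Gamma$ contribute at most $4\operatorname{mc}(\Gamma)/n+12\varrho$. This follows by comparing $v$ with $\operatorname{sgn}v$, since their Laplacian has norm at most $6$.
- The added edges contribute at most $4(2d)^{2/q-1}$, by Hölder's inequality.

Maximizing over $\varrho$ gives
$$0\le\hat\Theta-2d-\frac{4\operatorname{mc}(\Gamma)}n\le\frac{18}{c_qd}+4(2d)^{2/q-1}.$$
Fix $d$ so that the right side is at most $c_0$. Then $\hat\Theta$ is bounded, and its ranges in the two cases of Lemma 1 are at least $3c_0$ apart. By Lemma 11,
$$T^-(G)=\frac{2+o(1)}{\kappa_1(1-\gamma_1)}\,(2\hat\Theta)^{-r/2}N^{-(1-\gamma_1)/2}\qquad(n\to\infty).$$
We may assume that $n$ exceeds any fixed constant, by taking disjoint copies of $\Gamma$. The two cases are then separated by a constant factor in $T^-(G)$. Since $\gamma_1$ is rational, a rational threshold between them can be computed in polynomial time. ∎

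## V. Discussions

Theorem 1 limits every polynomial-time refinement of the estimates in [6] and [8], whether it uses $\lambda_2$, the whole spectrum, or the entire graph. Corollary 1 extends the limitation to Lyapunov certificates of polynomial size that can be checked in polynomial time, however long it takes to find them.

Both power terms take part in the proof of Theorem 1. The low power determines the drift of the hub, which rewards low inputs. The high power gives the diminishing returns of Lemma 6. The linear term of the GAL is not needed for the hardness, and it does not remove it.

The motion of the hub is essential. Suppose instead that one agent is a stationary leader at $0$. By Lemma 3, every trajectory with $\|y(0)\|_\infty\le Z$ lies between the two whose followers all start at $Z$ and at $-Z$. Then $T^+$ is the limit of the settling time along one known ray, and no combinatorial choice arises.

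The results have several limits. The constants $\eta$ and $\eta'$ are not computed and may be very small, so estimates within a larger constant factor are not excluded. For $T^-$ on large graphs of bounded degree, such estimates do exist, by Lemma 11 and Nesterov's approximation of $q\to2$ norms (see [12]). The graphs in Theorem 1 have unbounded degree. Protocols that apply $\phi$ to each edge separately are not covered.

## VI. An Illustrative Example

Take the law simulated in [6], namely $\phi(s)=2s+\lfloor s\rceil^{1/3}+\lfloor s\rceil^{5/3}$. For $s>0$ it equals $s^{1/3}(1+s^{2/3})^2$, so $T_\phi=3/2$.

Let $G$ be the cycle on six agents. It has $N=6$ and $\lambda_2=1$, as does Example 1 of [6]. The lower and upper estimates reported there are $0.82$ and $1.96$, and they depend on the graph only through these two numbers.

On multiples of $(1,1,0,-1,-1,0)$ the errors obey $\dot e=-\phi(e)$, so $T^+(G)\ge3/2$. On multiples of $(1,-1,1,-1,1,-1)$ they obey $\dot e=-4\phi(e)$. Every state of the second kind, however large, settles before time $3/8<0.82$.

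Thus the scalar lower estimate of [6], evaluated with the coefficients obtained from $\lambda_2$, is not a lower bound for networks in general. The reason is that $\lambda_2$ bounds $\dot V$ only from above. On large graphs of bounded degree, Lemma 11 gives the asymptotically correct replacement.

## VII. Conclusion

For every fixed admissible attracting law, the best possible upper and lower settling-time bounds of the scaled consensus protocol are NP-hard to approximate within some constant factor. Both results hold on unweighted undirected graphs, and for all scales allowed in Section II. The exact formulas known for scalar attracting laws therefore have no efficiently computable counterpart for general networks, unless $\mathsf P=\mathsf{NP}$.
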